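# Threshold Quantizers and Odd Monotone Metrics Lose the Largest Fraction of the 2-PAM Gaussian Capacity at Zero SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

Demodulators are often designed in the small SNR limit, where the relative loss of capacity reduces to a mean squared error. We prove that this limit is the worst case for 2-PAM on the Gaussian channel in three settings.

First, we consider matched decoding with equiprobable inputs. For every quantizer with two or more interval cells, fixed relative to the noise level, the retained fraction of the mutual information is strictly increasing in the SNR. The same holds for the best $N$-level quantizer, which proves a conjecture of Yu (2015). Its worst-case relative loss is exactly the Lloyd–Max distortion.

Then we consider decoding with any odd, nondecreasing, square-integrable metric $q$. The ratio of the generalized mutual information to the capacity is nondecreasing in the SNR. A converse valid for all codes shows that the infimum over the SNR of the ratio of the true mismatch capacity to the capacity is the squared correlation between $W$ and $q(W)$, where $W$ is the noise.

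Finally, we determine the exact worst-case relative loss for every finite symmetric set of metric values, such as a range of integers, over all codes and all odd demodulators.

The results extend to the binary-input exponential families generated by an even log-concave density, including coherent Rayleigh fading.

## 1 Introduction

The resolution of a demodulator is fixed when the receiver is built, while the SNR varies during its use. A designer therefore needs a bound on the capacity loss that holds in every channel condition.

The loss is easy to evaluate as the SNR tends to zero. It then becomes the error made in approximating a single Gaussian variable, and the best designs can be read from classical tables. This calculation is local, however, and gives no guarantee at a positive SNR.

The objective of this paper is to turn it into such a guarantee. For 2-PAM, we show that a threshold quantizer or an odd monotone metric never retains a smaller fraction of the capacity than it does at zero SNR. For example, one fixed 3-bit uniform demodulator with integer metrics achieves at least $96.2\%$ of the 2-PAM Gaussian capacity at every SNR. No choice of codes and odd demodulators with these metric values can guarantee $96.3\%$.

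### 1.1 Background

The small SNR efficiency $2/\pi$ of hard decisions is classical [19]. Bhatt, Nazer, Ordentlich and Polyanskiy [3] recall it as a guarantee for 2-PAM. They also show that, over general binary-input channels, no fixed number of levels retains a fixed fraction of the information. Asymmetric signal points can avoid the small SNR loss [10]; here the points are always antipodal.

Quantizers that maximize mutual information have been computed in [11, 14]. Yu [20] observed numerically that the mean squared error quantizer of Max [12], scaled to the noise, is nearly optimal at every SNR. He conjectured that the minimum relative loss with $N$ levels decreases with the SNR [20, Section 2.5 and Chapter 5]. We know of no earlier proof.

Integer decoding metrics were studied in [4, 15, 20]. The usual objective is the generalized mutual information (GMI) [6]. In [20], the optimized random-coding rate is identified with the mismatch capacity through Balakirsky's converse [2]. That converse has since been refuted [16, 17], so we treat the two quantities separately. Our converse uses the auxiliary-channel method of Asadi Kangarshahi and Guillén i Fàbregas [1] and Somekh-Baruch [18].

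For Gaussian noise, the squared correlation in our results is the Pitman efficiency of detection theory [9]. A related coefficient determines the GMI of Gaussian codebooks under transceiver distortion [21]. Our comparison of different SNRs uses likelihood-ratio ordering and sign changes, which are standard tools of total positivity [7].

### 1.2 Paper Layout

Section 2 treats matched decoding and proves the conjecture. Section 3 treats mismatched decoding, first for a given metric and then for a given set of metric values. Section 4 discusses the assumptions and lists open problems. The longer proofs are in the appendices.

### 1.3 Preliminaries

Throughout, $\phi$ is an even, positive, log-concave probability density on $\mathbb R$ with unit variance, and $W$ has density $\phi$. The function $M(g)=\mathrm E\cosh(gW)$ is finite for $0\le g<g^*$, where $g^*\in(0,\infty]$. We consider the memoryless channels

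$$
f_{Y|X}(y|x)=\frac{\phi(y)e^{gxy}}{M(g)},\qquad x=\pm1,\quad 0<g<g^*. \tag{1}
$$

Unless stated otherwise, $X$ is equiprobable. Then $Y$ has density $\phi(y)\cosh(gy)/M(g)$, and $\mathrm E[X|Y]=\tanh(gY)$. The channel is symmetric, so its capacity is $I(g)=I(X;Y)$. Logarithms are natural.

Two cases are of particular interest.

* **Gaussian noise.** If $\phi$ is standard normal, then (1) is the channel $Y=gX+W$, with SNR $g^2$.
* **Coherent Rayleigh fading.** At average SNR $s$, half the log-likelihood ratio has conditional density proportional to $\exp(xu-|u|\sqrt{1+2/s})$. Dividing it by $g=\sqrt{2s/(s+2)}$ gives (1) with the Laplace density.

A demodulator is *fixed* if it is the same function of $Y$ for all $g$. On the Gaussian channel, this means that its thresholds are proportional to the standard deviation of the noise. We ignore values on null sets.

## 2 Relative Loss for Matched Decoding

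This section compares the information in a quantized output with the capacity. We state the monotonicity theorem, express the loss as an integral over a planar region, and evaluate its small SNR limit.

### 2.1 Problem Definition

A *quantizer* is a measurable map $Z$ from $\mathbb R$ to a finite set. It is a *threshold quantizer* if its cells are intervals of positive length. We do not require symmetry.

Let $I_N(g)$ be the supremum of $I(X;Z(Y))$ over quantizers with at most $N$ values. Define

$$
D(Z)=\mathrm E\,\mathrm{Var}(W\mid Z(W)),
$$

and let $D_N$ be its minimum over the same quantizers. The minimum is attained by the Lloyd–Max quantizer, which is a threshold quantizer with $N$ cells [5, 12].

### 2.2 Monotonicity of the Relative Loss

**Theorem 1.** *For the channels (1) with equiprobable inputs, and every fixed threshold quantizer $Z$ with at least two cells, the ratio*

$$
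I(X;Z(Y))/I(g)
$$

*is strictly increasing in $g$. It tends to $1-D(Z)$ as $g\to0$.*

We evaluate the limit in Section 2.4 and prove the monotonicity in Appendix B.

**Corollary 2.** *For every $N\ge2$, the minimum relative loss $1-I_N(g)/I(g)$ is strictly decreasing in $g$, and*

$$
\sup_g\left(1-\frac{I_N(g)}{I(g)}\right)=\lim_{g\to0}\left(1-\frac{I_N(g)}{I(g)}\right)=D_N .
$$

*The fixed Lloyd–Max quantizer has relative loss less than $D_N$ at every $g$. No smaller loss can be guaranteed with $N$ levels, even if both the quantizer and the input probabilities depend on $g$.*

The Gaussian case is the conjecture of [20]. In that case $D_N\sim\sqrt3\pi/(2N^2)$ [5, 13], so the inverse-square estimator proposed in [20] is asymptotically the exact worst-case loss.

### 2.3 The Loss as a Planar Integral

Suppose the receiver acts as though it had observed $r(Y)$ instead of $Y$. Define

$$
R(g,r)=\mathrm E\ln\bigl(1+X\tanh(g\,r(Y))\bigr)\in[-\infty,\ln2].
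$$

Since $\ln(1+x\tanh v)=xv-\ln\cosh v$ for $x=\pm1$,

$$
R(g,r)=\frac1{M(g)}\int\phi(y)\bigl[g\,r(y)\sinh(gy)-\cosh(gy)\ln\cosh(g\,r(y))\bigr]dy .
$$

The choice $r(y)=y$ gives $I(g)$, and the choice $r=0$ gives zero. Put

$$
\psi(u)=u\sinh u-\cosh u\,\ln\cosh u
$$

and

$$
\Psi(u,v)=\psi(u)-v\sinh u+\cosh u\,\ln\cosh v=\int_v^u\frac{\sinh(u-t)}{\cosh t}\,dt. \tag{2}
$$

Then

$$
I(g)-R(g,r)=\frac1{M(g)}\int\phi(y)\Psi(gy,g\,r(y))\,dy=\frac{g}{M(g)}L_g(r),
$$

where

$$
L_g(r)=\iint_{\Delta(r)}\phi(y)k_g(y,c)\,dc\,dy,\qquad k_g(y,c)=\frac{\sinh(g|y-c|)}{\cosh(gc)},
$$

and $\Delta(r)$ is the set of pairs $(y,c)$ with $c$ between $y$ and $r(y)$. The relative loss is therefore

$$
\ell_g(r):=1-\frac{R(g,r)}{I(g)}=\frac{L_g(r)}{L_g(0)}. \tag{3}
$$

The demodulator enters (3) only through the region $\Delta(r)$, and the SNR enters only through the kernel $k_g$.

For a quantizer $Z$, nonnegativity of relative entropy gives

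$$
I(X;Z(Y))=\max\{R(g,r): r\text{ is constant on each cell}\}. \tag{4}
$$

The maximum is attained when $\tanh(g\,r)=\mathrm E[X|Z]$. Equivalently, the value $c_J$ of $r$ on a cell $J$ satisfies

$$
\int_J\phi(y)\sinh\bigl(g(y-c_J)\bigr)\,dy=0. \tag{5}
$$

### 2.4 Small SNR Limit

Suppose that $r$ is bounded, or that it is odd and nondecreasing with $\mathrm E\,r(W)^2<\infty$. Then, as $g\to0$,

$$
\ell_g(r)\to\mathrm E(W-r(W))^2,\qquad I(g)\sim g^2/2. \tag{6}
$$

Indeed, $k_g(y,c)/g\to|y-c|$. We always have

$$
k_g(y,c)=\cosh(gy)\,|\tanh(gy)-\tanh(gc)|\le g|y-c|\cosh(gy).
$$

When $y$ lies between $0$ and $c$, we also have $k_g(y,c)\le\tanh(g|y-c|)\le g|y-c|$. These two bounds justify dominated convergence, which gives $L_g(r)/g\to\frac12\mathrm E(W-r(W))^2$. This proves (6).

In the other direction, for every quantizer and every input distribution,

$$
I(X;Z(Y))\le\frac{g^2}{2}\bigl(1-D(Z)\bigr)+O(g^3), \tag{7}
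$$

where the error term depends only on $\phi$. To see this, bound the mutual information by the larger of the two divergences of the law of $Z(Y)$ given $X=x$ from the law of $Z(W)$. Each divergence equals

$$
\mathrm E\bigl[(1+\zeta)\ln(1+\zeta)-\zeta\bigr],\qquad \zeta=\mathrm E\left[\frac{e^{gxW}}{M(g)}-1\,\Big|\,Z(W)\right].
$$

For $z\ge-1$ we have $(1+z)\ln(1+z)-z\le z^2/2+|z|^3/2$. Moreover, $e^{gxW}/M(g)-1=gxW+O(g^2)$ in $L^3$. Conditional expectation is a contraction, so (7) follows.

Applying (4) and (6) to the conditional mean of $W$ on each cell, and comparing with (7), gives the limit in Theorem 1.

*Proof of Corollary 2.* We first recall why threshold quantizers suffice [11, 20]. Given any quantizer, compute its levels from (5), and reassign each $y$ to the level $c_J$ that minimizes $\Psi(gy,gc_J)$. By (4), this does not decrease the information. By (2), $\Psi(u,v)-\Psi(u,v')$ is increasing in $u$ when $v<v'$. Hence the new cells are intervals.

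The information is continuous in the thresholds, which range over the compact set $[-\infty,\infty]^{N-1}$. So $I_N(g)$ is attained by a threshold quantizer, and this quantizer has at least two cells because $I_N(g)>0$. By Theorem 1, it retains a strictly larger fraction at every larger gain. Thus $I_N/I$ is strictly increasing.

Theorem 1 applied to the Lloyd–Max quantizer gives the guarantee $D_N$. Inequality (7) shows that it cannot be improved. ∎

### 2.5 Summary

With matched decoding, the mean squared error of a threshold quantizer is exactly its worst-case relative loss. The small SNR design is therefore minimax over the whole SNR range.

## 3 Relative Loss for Mismatched Decoding

This section fixes the decoding metric as well as the thresholds. The metric may take a continuum of values, so clipping and companding are included.

### 3.1 Problem Definition

Let $q:\mathbb R\to\mathbb R$ be odd and measurable. A codeword is drawn uniformly from a code $\mathcal C\subseteq\{\pm1\}^n$. The decoder returns a codeword that maximizes

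$$
\sum_{i=1}^n x_i\,q(Y_i),
$$

with ties broken arbitrarily. The *mismatch capacity* $C_q(g)$ is the supremum of the rates at which the average error probability can tend to zero. The GMI is

$$
G_q(g)=\sup_{\beta\ge0}R(g,\beta q).
$$

The standard random coding argument gives $C_q(g)\ge G_q(g)$ [6]. For $\alpha>0$, the score $\sum_i\ln(1+x_i\tanh(\alpha q(Y_i)))$ ranks codewords as the decoder does. It obeys the law of large numbers for the transmitted word, and its exponential has conditional mean one for an independent uniform word.

For $0<\mathrm E\,q(W)^2<\infty$, define the *efficiency*

$$
\eta(q)=\frac{(\mathrm E[Wq(W)])^2}{\mathrm E\,q(W)^2}.
$$

### 3.2 Worst-Case Loss of a Monotone Metric

**Theorem 3.** *For the channels (1), let $q$ be fixed, odd and nondecreasing, with $0<\mathrm E\,q(W)^2<\infty$. Then $G_q(g)/I(g)$ is nondecreasing in $g$, and*

$$
\inf_g\frac{C_q(g)}{I(g)}=\lim_{g\to0}\frac{C_q(g)}{I(g)}=\lim_{g\to0}\frac{G_q(g)}{I(g)}=\eta(q).
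$$

For hard decisions, $\eta=(\mathrm E|W|)^2$. This equals $2/\pi$ for Gaussian noise and $1/2$ for Rayleigh fading. A nonnegative variable with a log-concave density has second moment at most twice its squared mean [8]. Hence hard decisions retain at least half the capacity of every channel of the form (1), and this constant is sharp.

The theorem rests on two lemmas. The first is proved in Appendix C.

**Lemma 4.** *If $r$ is odd and nondecreasing, then $\ell_g(r)$ is nonincreasing in $g$.*

The second is a converse of the type developed in [1, 18]. Because our metrics can be continuous and unbounded, we prove it directly in Appendix D. Write

$$
Q=q(Y),\qquad S=|Q|,\qquad T=\tanh(gY).
$$

**Lemma 5.** *Let $q$ be odd with $\mathrm E\,S<\infty$, and let $0<\delta\le1/10$. Let $t:[0,\infty)\to[0,\delta]$ be measurable with $t(0)=0$. If*

$$
\mathrm E[S\,t(S)]>\mathrm E[QT]+3\delta\,\mathrm E|QT|, \tag{8}
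$$

*then $C_q(g)\le\frac{1+\delta}{2}\,\mathrm E\,t(S)^2$.*

*Proof of Theorem 3.* By (3),

$$
1-G_q(g)/I(g)=\inf_{\beta\ge0}\ell_g(\beta q),
$$

which is nonincreasing by Lemma 4. Put $a=\mathrm E[Wq(W)]>0$ and take $\beta=a/\mathrm E\,q(W)^2$. By Lemma 4 and (6),

$$
\ell_g(\beta q)\le\mathrm E(W-\beta q(W))^2=1-\eta(q).
$$

Therefore $C_q(g)\ge G_q(g)\ge\eta(q)I(g)$ for every $g$.

For the converse, fix $K>0$ and $\delta\in(0,1/10]$. Define

$$
b_K=\mathrm E\bigl[|q(W)|\min(|q(W)|,K)\bigr],\qquad t(s)=g\,\frac{(1+4\delta)a}{b_K}\min(s,K).
$$

By the Cauchy–Schwarz inequality, $|q(W)|e^{g_0|W|}$ is integrable for some $g_0>0$. Thus $\mathrm E\,S<\infty$ for small $g$, and dominated convergence gives

$$
\mathrm E[QT]/g\to a,\qquad \mathrm E[S\min(S,K)]\to b_K.
$$

Since $QT\ge0$, the hypotheses of Lemma 5 hold for all small $g$. Using $\min(S,K)^2\le S\min(S,K)$ and $I(g)\sim g^2/2$, we obtain

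$$
\limsup_{g\to0}\frac{C_q(g)}{I(g)}\le(1+\delta)(1+4\delta)^2\frac{a^2}{b_K}.
$$

The right side tends to $\eta(q)$ as $K\to\infty$ and $\delta\to0$. ∎

### 3.3 Trade-off between Worst-Case Loss and Metric Resolution

Let $\mathcal A=-\mathcal A$ be a finite set of permitted metric values that contains a nonzero element. Let $C_{\mathcal A}(g)$ be the supremum of $C_q(g)$ over all odd measurable maps $q:\mathbb R\to\mathcal A$. The map need not be monotone and may depend on $g$. Define

$$
D(\mathcal A)=\min_{\alpha\ge0}\ \mathrm E\min_{z\in\mathcal A}(W-\alpha z)^2 .
$$

The expectation is continuous in $\alpha$. It equals one at zero, is less than one for small positive $\alpha$, and has limit at least one at infinity. So the minimum is attained at some $\alpha>0$.

**Theorem 6.** *For the channels (1) and every such set $\mathcal A$,*

$$
\sup_g\left(1-\frac{C_{\mathcal A}(g)}{I(g)}\right)=\lim_{g\to0}\left(1-\frac{C_{\mathcal A}(g)}{I(g)}\right)=D(\mathcal A).
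$$

*The guarantee is met by the fixed demodulator that rounds $Y/\alpha$ to the nearest element of $\mathcal A$, where $\alpha$ attains $D(\mathcal A)$.*

*Proof.* The rounding demodulator is odd and nondecreasing, and its efficiency is at least $1-D(\mathcal A)$. By Theorem 3 it meets the guarantee. It remains to bound $C_q(g)$ as $g\to0$, uniformly in $q$.

Scale $\mathcal A$ so that its largest element is one, and let $\|\cdot\|$ be the $L^2$ norm under the output distribution. Note that $\|T\|\sim g$.

Suppose first that $\|Q\|<\sqrt g$. The output density is at least $\phi/M(g)$, so $\mathrm P(q(W)\ne0)=O(g)$. By symmetry, $W$ has mean zero on the set $\{q(W)=0\}$. Hence

$$
1-D(q)\le\mathrm E[W^2;\,q(W)\neq0]=O(\sqrt g).
$$

By (7), even matched decoding of $Q$ has capacity $o(g^2)$.

Now suppose that $\|Q\|\ge\sqrt g$. Fix $\delta\in(0,1/10]$ and put

$$
t(s)=\frac{(\mathrm E[QT])_++4\delta\|Q\|\|T\|}{\|Q\|^2}\min(s,1).
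$$

Then $t=O(\sqrt g)$, and (8) holds by the Cauchy–Schwarz inequality. For small $g$, Lemma 5 gives

$$
C_q(g)\le\frac{1+\delta}{2}\left(\frac{(\mathrm E[QT])_+}{\|Q\|}+4\delta\|T\|\right)^2. \tag{9}
$$

For every $\alpha\ge0$,

$$
\|T-\alpha Q\|^2\ge\frac{\mathrm E(\tanh(gW)-\alpha q(W))^2}{M(g)}\ge g^2\bigl(D(\mathcal A)-o(1)\bigr).
$$

The error is uniform in $q$ and $\alpha$, because $\tanh(gW)/g\to W$ in $L^2$. Consequently,

$$
\frac{(\mathrm E[QT])_+^2}{\|Q\|^2}=\|T\|^2-\min_{\alpha\ge0}\|T-\alpha Q\|^2\le g^2\bigl(1-D(\mathcal A)+o(1)\bigr).
$$

Substitute this in (9), divide by $I(g)$, and let first $g$ and then $\delta$ tend to zero. ∎

For $N$ equally spaced metric values, $D(\mathcal A)$ is the distortion of the best symmetric uniform quantizer. Table 1 gives the worst-case losses on the Gaussian channel, using the distortions tabulated in [12].

| Number of levels | 2 | 3 | 4 | 8 | 16 |
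|---|---|---|---|---|---|
| Matched decoding | 36.3% | 19.0% | 11.75% | 3.45% | 0.95% |
| Equally spaced integer metrics | 36.3% | 19.0% | 11.88% | 3.74% | 1.15% |

*Table 1: Worst-case relative loss of capacity over all SNRs for 2-PAM. The second row is for odd demodulators.*

### 3.4 Summary

We have not computed the mismatch capacity at a given SNR. Nevertheless, its smallest ratio to the capacity has an exact formula for every odd monotone square-integrable metric and for every finite symmetric metric set. Random codes and one fixed demodulator attain this guarantee, and no other code improves it.

## 4 Conclusion and Future Work

For 2-PAM on the channels (1), we showed that zero SNR gives the largest relative loss for threshold quantizers and for odd monotone metrics. This proves the conjecture of [20] and determines the worst-case price of integer metrics at every resolution.

Some assumption is needed on each part of the model.

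* **The metric.** On the Gaussian channel, $q(y)=y\,\mathbf 1\{|y|\le1\}$ has positive efficiency, but $C_q(g)\to0$ as $g\to\infty$.
* **The input.** For equiprobable 3-PAM, hard decisions retain the fraction $2/\pi$ at zero SNR. At infinite SNR, any two-level quantizer retains at most $\ln2/\ln3<2/\pi$.
* **The density.** Let $W$ be symmetric, with $|W|=K$ with probability $e^{-\sqrt K}$ and $|W|=1$ otherwise. As $K\to\infty$, the zero SNR efficiency of hard decisions tends to one. At $g=K^{-1/2}$, however, the channel tends to an erasure channel with erasure probability $2/3$, on which hard decisions retain less than a quarter of the capacity.

Several questions remain open.

1. We proved that $G_q/I$ is monotone, but for $C_q/I$ we determined only the infimum and the limit at zero. Is $C_q/I$ also monotone?
2. We measured the loss in rate at equal SNR. On the Gaussian channel, is the loss in SNR at equal rate also largest at zero, so that $I_N(g)\ge I(g\sqrt{1-D_N})$?
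3. Which resolutions, if any, make zero SNR the worst case for 8PSK?

## Appendix A: Comparison of Two Channel Gains

Fix $0<g<h<g^*$, and define

$$
\lambda=\frac{L_h(0)}{L_g(0)},\qquad \sigma(y,c)=\phi(y)\bigl(k_h(y,c)-\lambda k_g(y,c)\bigr).
$$

We write $\sigma(E)$ for the integral of $\sigma$ over a planar set $E$. By (3), whenever the two losses are finite,

$$
\ell_h(r)-\ell_g(r)=\sigma(\Delta(r))/L_h(0). \tag{10}
$$

The function $\sigma$ is invariant under $(y,c)\mapsto(-y,-c)$. For $0\le b\le\infty$, let

$$
V_b=\{(y,c):0<c<y<b\}.
$$

Then $\sigma$ is absolutely integrable on $V_\infty$, and $\sigma(V_\infty)=0$ by the choice of $\lambda$. We also use the function

$$
F(d)=\frac{\sinh(hd)}{\sinh(gd)},\qquad d>0,
$$

which is increasing because $u\coth u$ is increasing.

**Lemma 7.** *We have $\lambda>h/g$, and $\sigma(V_b)\le0$ for every $b$.*

*Proof.* We first show that $u\psi'(u)/\psi(u)$ is strictly increasing for $u>0$. By (2), $\psi(u)=\Psi(u,0)>0$. Differentiation gives

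$$
\psi''=\psi+\operatorname{sech}u,\qquad \psi'\cosh u-\psi\sinh u=u. \tag{11}
$$

Fix $u_0>0$ and put $p=u_0\psi'(u_0)/\psi(u_0)$. Define

$$
P=u\psi'-p\psi,\qquad H=\cosh^2u\,\left(\frac{P}{\cosh u}\right)'.
$$

Then $P(0)=P(u_0)=0$ and $H(0)=0$. By (11),

$$
H'=(P''-P)\cosh u=2\psi\cosh u-u\tanh u+2-p,
$$

and hence

$$
H''=4\psi\sinh u+2u-\tanh u-u\operatorname{sech}^2u>0\qquad(u>0).
$$

By Rolle's theorem, $H(u_1)=0$ for some $u_1\in(0,u_0)$. Strict convexity then gives $H>0$ on $(u_1,\infty)$. Thus $P/\cosh u$ increases there, and $P(u)>0$ for all $u>u_0$. This is the required monotonicity.

It follows by logarithmic differentiation that $\psi(hy)/\psi(gy)$ is strictly increasing in $y>0$. Its limit at zero is $(h/g)^2$. Since $\int_0^yk_g(y,c)\,dc=\psi(gy)/g$, the ratio

$$
\frac{\int_0^yk_h(y,c)\,dc}{\int_0^yk_g(y,c)\,dc}
$$

is strictly increasing and exceeds $h/g$. The number $\lambda$ is a weighted average of this ratio, so $\lambda>h/g$.

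Finally, $\int_0^y\sigma(y,c)\,dc$ is first negative and then positive as $y$ increases, and its total integral is zero. Its integral over any interval $(0,b)$ is therefore nonpositive. ∎

**Lemma 8.** *If $0\le y<c$, then $\sigma(y,c)<0$.*

*Proof.* Since $c-y\le c$ and $\tanh$ is concave on $[0,\infty)$,

$$
\frac{k_h(y,c)}{k_g(y,c)}=F(c-y)\frac{\cosh(gc)}{\cosh(hc)}\le\frac{\tanh(hc)}{\tanh(gc)}\le\frac hg<\lambda .
$$

∎

For an interval $J\subseteq(0,\infty)$ and $c>0$, define the section

$$
s_J(c)=\int_{J\cap(c,\infty)}\sigma(y,c)\,dy .
$$

**Lemma 9.** *There is $c_0\in[0,\infty]$ such that $s_J(c)\ge0$ for $c<c_0$ and $s_J(c)\le0$ for $c>c_0$.*

*Proof.* We may assume that $J$ has positive length. The section vanishes for $c\ge\sup J$. For smaller $c$, put $\phi_J=\phi\mathbf 1_J$ and define a probability density

$$
f_c(d)=\frac{\sinh(gd)\,\phi_J(c+d)}{n(c)},\qquad d>0,
$$

where $n(c)$ is the normalizing constant. Then

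$$
s_J(c)=\frac{n(c)}{\cosh(gc)}\left[\frac{\cosh(gc)}{\cosh(hc)}\int Ff_c-\lambda\right]. \tag{12}
$$

The function $\phi_J$ is log-concave. Hence, for $c<c'$ and $d<d'$,

$$
f_c(d')f_{c'}(d)-f_c(d)f_{c'}(d')\ge0.
$$

Multiply by $F(d')-F(d)\ge0$ and integrate over $d<d'$. The result is $\int Ff_c\ge\int Ff_{c'}$. The factor $\cosh(gc)/\cosh(hc)$ is also positive and decreasing. So the bracket in (12) is nonincreasing in $c$. ∎

Lemmas 7 and 9 have the following consequence. For any nondecreasing $w:[0,\infty]\to[0,1]$, the product $(w(c)-w(c_0))s_{(0,b)}(c)$ is nonpositive. Therefore

$$
\int_0^\infty w(c)\,s_{(0,b)}(c)\,dc\le w(c_0)\,\sigma(V_b)\le0. \tag{13}
$$

## Appendix B: Proof of Theorem 1

Fix $g<h$, and let $r$ take the levels (5) that are optimal at gain $g$. By (4), the relative loss of the quantizer equals $\ell_g(r)$ at gain $g$ and is at most $\ell_h(r)$ at gain $h$. By (10), it suffices to prove that $\sigma(\Delta(r))<0$.

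Consider a cell $(a,b)$ with level $c^*\in(a,b)$. After reflection, we may assume that $c^*\ge0$. The cell contributes two triangles to $\Delta(r)$:

$$
\{c^*<c<y<b\}\qquad\text{and}\qquad\{a<y<c<c^*\}.
$$

*Case 1: $a\ge0$.* The first triangle has nonpositive integral, by (13) with $w(c)=\mathbf 1\{c>c^*\}$. The second has strictly negative integral, by Lemma 8.

*Case 2: $a<0$.* The part of the second triangle with $c<0$ is the reflection of $V_{|a|}$. Its integral is nonpositive by Lemma 7. For $0<c\le c^*$, define

$$
n_-(c)=\int_a^c\phi(y)\sinh(g(c-y))\,dy,\qquad n_+(c)=\int_c^b\phi(y)\sinh(g(y-c))\,dy .
$$

The first function increases and the second decreases. They agree at $c^*$ by (5). Thus $w=n_-/n_+$ is increasing and at most one. Extend it by $w(0)=0$ and $w(c)=1$ for $c>c^*$.

For $0<c<c^*$, consider the two probability densities

$$
f_-(d)=\frac{\sinh(gd)\phi(c-d)}{n_-(c)}\mathbf 1\{0<d<c-a\},
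$$

$$
f_+(d)=\frac{\sinh(gd)\phi(c+d)}{n_+(c)}\mathbf 1\{0<d<b-c\}.
$$

Since $\phi$ is even and log-concave, $\phi(c-d)\ge\phi(c+d)$. Together with $n_-\le n_+$, this gives $f_-\ge f_+$ on $(0,c-a)$. Beyond that interval $f_-=0$. As $F$ is increasing, it follows that $\int Ff_-\le\int Ff_+$. Comparing with (12), we obtain

$$
\int_a^c\sigma(y,c)\,dy=\frac{n_-(c)}{\cosh(gc)}\left[\frac{\cosh(gc)}{\cosh(hc)}\int Ff_--\lambda\right]\le w(c)\,s_{(0,b)}(c).
$$

For $c>c^*$, the section of the first triangle is exactly $s_{(0,b)}(c)$. Hence the parts of both triangles with $c>0$ have total integral at most $\int w\,s_{(0,b)}$, which is nonpositive by (13).

Every cell therefore contributes a nonpositive amount. Since there are at least two cells, at least one falls under Case 1, and the sum is strictly negative. ∎

## Appendix C: Proof of Lemma 4

Fix $g<h$. We may assume that $\ell_g(r)<\infty$. By symmetry it suffices to consider $y>0$, where $r(y)\ge0$. This half of $\Delta(r)$ consists of

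$$
O(r)=\{0<y<c<r(y)\}\qquad\text{and}\qquad U(r)=\{y>0,\ r(y)<c<y\}.
$$

On $O(r)$, Lemma 8 gives $k_h\le\lambda k_g$. So $\sigma$ is integrable there, and $\sigma(O(r))\le0$. It remains to prove that

$$
\sigma(U(r))\le0 \tag{14}
$$

for every nondecreasing $r:(0,\infty)\to[0,\infty]$.

Suppose first that $r$ takes finitely many values. We use induction on the number of its values in $(0,\infty)$. If there are none, then $U(r)=V_b$ for some $b$, up to a null set, and (14) is Lemma 7.

Otherwise, choose such a value $v$, and let $J$ be the interval on which $r=v$. Let $v_-$ be the next smaller value of $r$, or $0$ if there is none. Let $v_+$ be the next larger value, or $\infty$ if there is none. Replacing $v$ by any $z\in[v_-,v_+]$ keeps $r$ nondecreasing. The contribution of $J$ to (14) then becomes

$$
\int_z^\infty s_J(c)\,dc .
$$

By Lemma 9, this function of $z$ is first nonincreasing and then nondecreasing. Its maximum on $[v_-,v_+]$ is therefore attained at an endpoint. Moving $v$ to that endpoint does not decrease $\sigma(U(r))$, and it removes one value in $(0,\infty)$. This completes the induction.

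For a general finite-valued $r$, apply (14) to $r_n=\min(n,\lfloor nr\rfloor/n)$. The indicators of $U(r_n)$ converge almost everywhere to that of $U(r)$. All these sets lie in $V_\infty$, where $\sigma$ is absolutely integrable. Dominated convergence gives (14), and (10) gives $\ell_h(r)\le\ell_g(r)$. ∎

## Appendix D: Proof of Lemma 5

**An auxiliary channel.** Because $q$ is odd, $XQ=q(XY)$ is independent of $X$. Write $Q=XSB$, where $B=\pm1$ and $(S,B)$ is independent of $X$. When $S=0$, let $B$ be a fair sign. Put $\tau=\mathrm E[B|S]$, and abbreviate $t=t(S)$. Since $S\tau=\mathrm E[XQ|S]=\mathrm E[QT|S]$,

$$
\mathrm E[S\tau]=\mathrm E[QT],\qquad \mathrm E[S|\tau|]\le\mathrm E|QT|. \tag{15}
$$

Independently of $X$, couple $B$ with a sign $B'$ satisfying $\mathrm E[B'|S]=t$, in such a way that

$$
\mathrm P(B=1,B'=-1|S)=\tfrac12(\tau-t)_+,\qquad \mathrm P(B=-1,B'=1|S)=\tfrac12(t-\tau)_+.
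$$

Let $\tilde Q=XSB'$. The channel from $X$ to $\tilde Q$ is a mixture of binary symmetric channels whose state is known to the receiver. Its capacity is

$$
\tilde C=\mathrm E\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}\le\frac{1+\delta}{2}\,\mathrm E\,t^2. \tag{16}
$$

**A one-letter inequality.** Give $X$ an arbitrary mean $m\in(-1,1)$. Bayes' rule yields

$$
X-\mathrm E[X|\tilde Q]=X\,\frac{(1-mX)(1-B't)}{1+mXB't}.
$$

The left side is orthogonal to $\tilde Q$, and $X(Q-\tilde Q)=S(B-B')$. Averaging first over $X$ and then over the two signs, we get

$$
\mathrm E\bigl[Q(X-\mathrm E[X|\tilde Q])\bigr]=(1-m^2)\,\mathrm E\left[S\,\frac{(\tau-t)_+(1+t)-(t-\tau)_+(1-t)}{1-m^2t^2}\right].
$$

Since $0\le t\le\delta$ and $(1-\delta)^{-2}-1\le3\delta$, the fraction is at most

$$
\frac{(\tau-t)_+}{1-\delta}-(1-\delta)(t-\tau)_+\le(1-\delta)\bigl(\tau-t+3\delta|\tau|\bigr).
$$

By (8) and (15), there is $\kappa>0$, independent of $m$, such that

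$$
\mathrm E\bigl[Q(X-\mathrm E[X|\tilde Q])\bigr]\le-\kappa(1-m^2). \tag{17}
$$

For $m=\pm1$, both sides are zero.

**Application to a code.** Consider a sequence of codes with vanishing error probability. Let $X^n$ be the transmitted codeword, and apply the coupling independently at each coordinate. Draw $\hat X^n$ from the conditional law of $X^n$ given $\tilde Q^n$, using fresh randomness.

When decoding is correct, $X^n$ maximizes the metric, so $\sum_iQ_i(X_i-\hat X_i)\ge0$. Consequently,

$$
\mathrm E\sum_iQ_i(X_i-\hat X_i)\ge-2\,\mathrm E\Bigl[\sum_iS_i;\ \text{error}\Bigr]=-o(n). \tag{18}
$$

The last step uses the uniform integrability of averages of the i.i.d. integrable variables $S_i$.

Let $\tilde Q_{-i}$ denote all auxiliary outputs except the $i$th, and put $m_i=\mathrm E[X_i|\tilde Q_{-i}]$. Conditionally on $\tilde Q_{-i}$, the triple $(X_i,Q_i,\tilde Q_i)$ follows the one-letter model with mean $m_i$. Also,

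$$
\mathrm E[Q_i\hat X_i]=\mathrm E\bigl[Q_i\,\mathrm E[X_i|\tilde Q^n]\bigr].
$$

Thus (17) and (18) imply $\sum_i\mathrm E(1-m_i^2)=o(n)$.

The entropy of a sign with mean $m$ is bounded and tends to zero as $m^2\to1$. Hence

$$
H(X^n|\tilde Q^n)\le\sum_iH(X_i|\tilde Q_{-i})=o(n).
$$

Finally,

$$
\ln|\mathcal C|=I(X^n;\tilde Q^n)+H(X^n|\tilde Q^n)\le n\tilde C+o(n),
$$

and (16) completes the proof. ∎
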